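\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,float,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\mathrm{proj}_{\mathcal V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The Cost of Evaluating the Gap Function]{The Cost of Evaluating the Gap Function of a Strongly Monotone Variational Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A strongly monotone variational inequality with condition number $\gamma$ can be solved to accuracy $\varepsilon$ in the Nesterov--Scrimali gap function with $\mathcal O(\gamma\log(1/\varepsilon))$ operator evaluations. We determine the cost of measuring this accuracy at a given point. One evaluation gives the gap within a factor $2\gamma-1$. For a factor $2\le r\le\gamma/96$ in dimension $n\ge2$, the number of evaluations that is necessary and sufficient is $(\Theta(\gamma/r))^{(n-1)/2}$, even with randomization. We also give matching bounds as $r\to1$, and show that a factor $c\gamma$ is NP-hard for explicitly given operators. For gradient operators we locate the threshold up to an additive constant: the factor $\frac12\ln\gamma+4$ has a dimension-free cost, while $\frac12\ln\gamma-3$ requires exponentially many evaluations.
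\end{abstract}

\maketitle

\section{Introduction}\label{intro}
Let $\V\subset\R^n$ be compact and convex, and let $g:\V\to\R^n$ be $\mu$-strongly monotone and $L$-Lipschitz, with condition number $\gamma=L/\mu$. The associated variational inequality problem (VIP) is
\begin{equation}\label{VIP}
\text{find}\quad x^*\in\V\quad\text{such that}\quad \ip{g(x^*)}{x-x^*}\ge0,\quad\forall x\in\V .
\end{equation}
Nesterov and Scrimali \cite{NS} measure the quality of a point $x\in\V$ by the gap function
\begin{equation}\label{gap}
f(x):=\max_{y\in\V}\Bigl\{\ip{g(y)}{x-y}+\frac\mu2\|y-x\|^2\Bigr\},
\end{equation}
which is nonnegative, strongly convex, and zero only at $x^*$. Their method reaches $f\le\varepsilon$ with $\mathcal O(\gamma\log(1/\varepsilon))$ evaluations of $g$, in any dimension. Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico \cite{RMG} build their Frank--Wolfe algorithm around the same function. They also consider treating $f$ as the objective of a convex program, and name its parametric form as the obstacle. Without its quadratic term, $f$ is the Minty (or dual) gap, a standard accuracy measure for monotone problems; see \cite{FP} and, for a recent Frank--Wolfe analysis, \cite{Harks}.

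These analyses never compute $f$, since the maximization in \eqref{gap} is not concave in general. We first list the available ways of estimating it.
\begin{enumerate}[label=(\roman*),itemsep=1mm,topsep=1mm,leftmargin=8mm]
\item \textbf{Regularized gap functions \cite{Fuk}:} One evaluation of $g$ and one projection give
\begin{equation}\label{reg}
f_\beta(x):=\max_{y\in\V}\Bigl\{\ip{g(x)}{x-y}-\frac\beta2\|y-x\|^2\Bigr\},\qquad\beta>0 .
\end{equation}
These quantities determine $f(x)$ within a factor $2\gamma-1$ (Lemma~\ref{lem:one}).

\item \textbf{Accuracy certificates \cite{NS,NOR}:} If $x=\sum_i\lambda_iy_i$ is a convex combination of points of $\V$, then
\begin{equation}\label{cert}
f(x)\le\max_{u\in\V}\sum_i\lambda_i\Bigl[\ip{g(y_i)}{y_i-u}-\frac\mu2\|u-y_i\|^2\Bigr].
\end{equation}
This is the quantity $\Delta_N/S_N$ on which the analyses in \cite{NS,RMG} rest.

\item \textbf{Resolvent bounds \cite{Car}:} The Minty gap is a value of the Fitzpatrick function \cite{Fitz}. Carlier's inequality therefore gives $f(x)\ge\|x-J_\lambda x\|^2/\lambda$, where $J_\lambda$ is the resolvent of $g$ plus the normal cone of $\V$.

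\item \textbf{Structured operators \cite{FP,JN}:} For affine $g$, the maximization in \eqref{gap} is concave. Juditsky and Nemirovski \cite{JN} reduce the VIP to a conic program when the operator has a suitable conic representation.
\end{enumerate}

On the negative side, Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ} prove hardness results for deciding the Minty condition and for finding Minty solutions. Those results concern non-monotone operators, and under our assumptions both tasks are easy. This leaves a question that does not appear to have been studied: \emph{how many evaluations of a strongly monotone operator does it take to estimate $f(x)$, at a given point $x$, within a factor $r$?}

\begin{table}[H]
\centering
\caption{Evaluations of $g$ needed to estimate $f(x)$ within a factor $r$, for $n\ge2$. All hidden constants are absolute. The first row is elementary, and the others are proved here.}\label{tab}
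\begin{tabular}{lll}
\toprule
Operator & Factor & Evaluations\\
\midrule
general & $r\ge2\gamma-1$ & $1$\\
general & $2\le r\le\gamma/96$ & $(\Theta(\gamma/r))^{(n-1)/2}$\\
general & $r=1+\eta\le\min\{2,\gamma/96\}$ & $(\Theta(1/\eta))^n\,\gamma^{(n-1)/2}$\\
gradient & $r\ge\frac12\ln\gamma+4$ & $\mathcal O(\sqrt{\gamma(1+\ln\gamma)})$\\
gradient & $r\le\frac12\ln\gamma-3$ & at least $\frac13e^{(n-1)/8}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contribution.} Table~\ref{tab} gives the answer. Improving on the one-evaluation estimate by more than a constant factor has exponential cost, and in that range a suitable grid search is optimal. Checking an approximate solution is thus exponentially harder than computing one. The lower bound holds when $\V$ is a ball centered at $x$ and $x^*$ is known. It applies to \eqref{cert} and to every other certificate built from operator values. The main ingredient is a monotone operator that is flat along every ray of a solid cone and strongly monotone across these rays. This transversal slack lets us hide a large value of the objective in \eqref{gap} inside a cone of aperture about $\sqrt{r/\gamma}$. The matching upper bound shows that no thinner hiding place exists.

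\textbf{Roadmap.} Section~\ref{sec2} fixes the model and proves three lemmas. Section~\ref{sec3} contains the algorithm, the hard instances and the main theorem. Section~\ref{sec4} treats gradient operators, and Section~\ref{sec5} discusses consequences and limitations.

\textbf{Notation.} The norm is Euclidean, $\mathbb B^d_\rho$ is the closed ball of radius $\rho$ about the origin of $\R^d$, $\proj$ is the projection onto $\V$, and $a_+=\max\{a,0\}$. The letters $c$ and $C$ denote positive absolute constants.

\section{Assumptions and Technical Preliminaries}\label{sec2}

\begin{assumption}[Problem class]\label{ass}
The set $\V\subset\R^n$ is compact and convex, $n\ge2$, $0<\mu\le L$, and for all $y,y'\in\V$,
\[
\|g(y)-g(y')\|\le L\|y-y'\|,\qquad \ip{g(y)-g(y')}{y-y'}\ge\mu\|y-y'\|^2 .
\]
\end{assumption}

\begin{definition}[Evaluation complexity]
An \emph{$r$-estimate} of $f(x)$ is a number $\ell$ with $\ell\le f(x)\le r\ell$. An algorithm is given $\mu,L,\V$ and $x\in\V$. It may evaluate $g$ at adaptively chosen points of $\V$, and all other computation is free. We write $Q_n(\gamma,r)$ for the least $Q$ such that some randomized algorithm, using at most $Q$ evaluations, returns an $r$-estimate with probability at least $2/3$ on every instance of Assumption~\ref{ass} with $L/\mu=\gamma$.
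\end{definition}

From now on we translate so that $x=0\in\V$, and we write $f=f(0)$ and $f_\beta=f_\beta(0)$. Set
\begin{equation}\label{phi}
G(y):=g(y)-\frac\mu2y,\qquad \varphi(y):=-\ip{G(y)}{y},\qquad\text{so that}\quad f=\max_{y\in\V}\varphi(y).
\end{equation}
The operator $G$ is $\frac\mu2$-strongly monotone. Expanding $\|G(y)-G(y')\|^2$ shows that it is also $L$-Lipschitz. Each value of $\varphi$ costs one evaluation and is a lower bound on $f$.

The first lemma is folklore.

\begin{lemma}[One evaluation]\label{lem:one}
We have $f_{2L-\mu}\le f\le f_\mu\le(2\gamma-1)f_{2L-\mu}$.
\end{lemma}
\begin{proof}
The first two inequalities follow from $\mu\|y\|^2\le\ip{g(y)-g(0)}{y}\le L\|y\|^2$. If $y$ attains $f_\mu$, then $y/(2\gamma-1)\in\V$ gives the value $f_\mu/(2\gamma-1)$ in the definition of $f_{2L-\mu}$.
\end{proof}

The function $\varphi$ need not be concave or differentiable. It nevertheless has concave quadratic minorants all along the segment from $0$ to a maximizer.

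\begin{lemma}[Quadratic minorants]\label{lem:minor}
Let $y^\circ$ maximize $\varphi$ over $\V$. Then $\|y^\circ\|^2\le2f/\mu$. Moreover, there are vectors $v_t$, continuous in $t\in(0,1)$, such that $\|v_t\|\le2Lt\|y^\circ\|$ and
\begin{equation}\label{minor}
\varphi(y)\ge tf+\ip{v_t-g(0)}{y-ty^\circ}-\frac{L}{1-t}\|y-ty^\circ\|^2,\qquad\forall y\in\V .
\end{equation}
\end{lemma}
\begin{proof}
Strong monotonicity of $G$ gives $f\ge\varphi(ty^\circ)\ge tf+\frac\mu2t(1-t)\|y^\circ\|^2$. Subtracting $tf$, dividing by $1-t$ and letting $t\to1$ proves the first claim.

Let $\xi=y-ty^\circ$. Monotonicity gives $-\ip{G(y)}{t(y^\circ-y)}\ge-t\ip{G(y^\circ)}{y^\circ-y}$. Substitute $t(y^\circ-y)=(1-t)y-\xi$ on the left and $y^\circ-y=(1-t)y^\circ-\xi$ on the right. This yields
\begin{align*}
(1-t)\varphi(y)&\ge t(1-t)f+\ip{tG(y^\circ)-G(y)}{\xi}\\
&\ge t(1-t)f+\ip{tG(y^\circ)-G(ty^\circ)}{\xi}-L\|\xi\|^2 .
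\end{align*}
Since $G(0)=g(0)$, dividing by $1-t$ gives \eqref{minor} with
\[
v_t=\frac{t}{1-t}\bigl(G(y^\circ)-G(ty^\circ)\bigr)-\bigl(G(ty^\circ)-G(0)\bigr).
\]
Each of the two terms has norm at most $Lt\|y^\circ\|$.
\end{proof}

For the lower bounds we use the classical argument of hiding a perturbation, as in \cite{NY}.

\begin{lemma}[Hidden perturbations]\label{lem:hide}
Let $g_0$ be a fixed operator and $\tilde g$ a random one, both satisfying Assumption~\ref{ass} with the same $\mu,L,\V$. Suppose that the gap of $\tilde g$ at $0$ always exceeds $r$ times that of $g_0$, and that $\mathbb P[\tilde g(y)\ne g_0(y)]\le p$ for each $y\in\V$. Then an algorithm that returns an $r$-estimate with probability at least $2/3$ on each of these operators needs at least $1/(3p)$ evaluations.
\end{lemma}
\begin{proof}
No output is correct for both $g_0$ and $\tilde g$. Fix the random bits of an algorithm that makes at most $Q$ evaluations. Its runs on $g_0$ and $\tilde g$ coincide unless the operators differ at a point queried in the run on $g_0$, which has probability at most $Qp$. Its success probability on $\tilde g$ is therefore at most $1/3+Qp$.
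\end{proof}

\section{Proposed Evaluation Algorithm and Complexity Analysis}\label{sec3}

Algorithm~\ref{alg} starts from the estimate of Lemma~\ref{lem:one} and halves the approximation factor in each round. A round evaluates $\varphi$ at the projections onto $\V$ of a finite net. Projecting a net of mesh $\delta$ produces an error of order $\delta^2$, a device borrowed from the approximation of convex bodies by polytopes \cite{BI,Dud}. Because Lemma~\ref{lem:minor} provides a whole curve of good points, the net only has to cover a family of spheres.

\begin{algorithm}[H]
\caption{An $r$-estimate of the gap at $x=0$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\ell=f_{2L-\mu}$, and return $0$ if $\ell=0$. Let $k_0\ge0$ be the least integer with $2^{k_0}r\ge2\gamma-1$.
\FOR{$k=k_0-1,\dots,0$}
\STATE Set $r_k=2^kr$, \ $U=2r_k\ell$, \ $\lambda=\frac{2}{r_k+1}$, \ $\eta=\frac{r_k-1}{4r_k}$, \ $\beta=\frac{8L}{\eta}$, \ $\delta=\sqrt{\lambda\eta U/\beta}$, \ $R=2\lambda\sqrt{2U/\mu}$.
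\STATE Let $\mathcal W$ consist of $0$ and a maximal $\delta$-separated subset of each sphere about $0$ whose radius $\rho_j=\delta(1+\eta/2)^j$, $j=0,1,\dots$, is at most $R$.
\STATE Update $\ell\leftarrow\max\bigl\{\ell,\ \max_{w\in\mathcal W}\varphi\bigl(\proj(w-\frac{g(0)}{2\beta})\bigr)\bigr\}$.
\ENDFOR
\STATE \textbf{output:} $\ell$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[One round]\label{prop:round}
If $\ell>0$ is a $2r_k$-estimate at the start of round $k$, then $\ell$ is an $r_k$-estimate at its end. The number of evaluations in the round is at most
\begin{equation}\label{count}
1+\frac{6n}{\eta}\Bigl(\frac{34}{\eta}\sqrt{\gamma/r_k}\Bigr)^{n-1}.
\end{equation}
\end{proposition}
\begin{proof}
We have $f\le U$, $\eta\le1/4$ and $1-\lambda\ge2\eta$. Let $t\in[\lambda,(1+\eta)\lambda]$. Then $1-t\ge\eta$, so $\beta\ge L/(1-t)$. Define
\[
\omega_t=ty^\circ+\frac{v_t}{2\beta},\qquad b_t=\omega_t-\frac{g(0)}{2\beta}.
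\]
Completing the square in \eqref{minor} gives
\[
\varphi(y)\ge tf+\beta\|ty^\circ-b_t\|^2-\beta\|y-b_t\|^2,\qquad\forall y\in\V .
\]
Take $w\in\R^n$, $b=w-g(0)/(2\beta)$ and $y=\proj(b)$. Since $ty^\circ\in\V$, we have $\ip{ty^\circ-y}{y-b}\ge0$. Hence
\[
\|ty^\circ-b_t\|^2-\|y-b_t\|^2\ge\|ty^\circ-y\|^2+2\ip{ty^\circ-y}{b-b_t}\ge-\|b-b_t\|^2,
\]
and therefore
\begin{equation}\label{tube}
\varphi\Bigl(\proj\bigl(w-\tfrac{g(0)}{2\beta}\bigr)\Bigr)\ge\lambda f-\beta\|w-\omega_t\|^2 .
\end{equation}

We claim that $\|w-\omega_t\|\le\delta$ for some $w\in\mathcal W$ and some $t\in[\lambda,(1+\eta)\lambda]$. Put $a=(1+\eta/8)\lambda\|y^\circ\|$. Lemma~\ref{lem:minor} gives $\|\omega_t-ty^\circ\|\le\frac\eta8t\|y^\circ\|$, so
\[
\|\omega_\lambda\|\le a,\qquad \|\omega_{(1+\eta)\lambda}\|\ge(1+\eta)(1-\eta/8)\lambda\|y^\circ\|\ge(1+\eta/2)a .
\]
If $a\le\delta$, take $w=0$ and $t=\lambda$. Otherwise some $\rho_j$ lies in $[a,(1+\eta/2)a]$, and $\rho_j\le2\lambda\|y^\circ\|\le R$. By continuity, $\|\omega_t\|=\rho_j$ for some $t$, and the claim follows from the maximality of the separated set.

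By \eqref{tube}, the updated value satisfies $\ell\ge\lambda f-\lambda\eta U$. It also satisfies $\ell\le f$ and $U\le2r_k\ell$. Thus
\[
f\le\frac\ell\lambda+\eta U\le\frac{r_k+1}{2}\,\ell+\frac{r_k-1}{2}\,\ell=r_k\ell .
\]

It remains to count. By comparing volumes, a $\delta$-separated subset of a sphere of radius $\rho\ge\delta$ has at most $(2\rho/\delta+1)^n-(2\rho/\delta-1)^n\le2n(3\rho/\delta)^{n-1}$ points. Since $n\ge2$, we have $\sum_{\rho_j\le R}(\rho_j/R)^{n-1}\le1+2/\eta\le3/\eta$. Finally, $(R/\delta)^2=64\lambda\gamma/\eta^2\le128\gamma/(r_k\eta^2)$. These bounds give \eqref{count}.
\end{proof}

We now construct the hard instances. Write $y=(s,z)\in\R\times\R^{n-1}$ and let
\[
H(s,z):=\min_{\|w\|\le1}\bigl\{\|w\|^2s-2\ip wz\bigr\}=
\begin{cases}-\|z\|^2/s,&\|z\|<s,\\ s-2\|z\|,&\|z\|\ge s.\end{cases}
\]
The operator $y\mapsto(H(s,z),z)$ is Lipschitz and monotone, and its value is orthogonal to $y$ throughout the cone $\|z\|<s$. A large multiple of it therefore leaves $\varphi$ unchanged on this cone, while supplying monotonicity across the rays. The next proposition uses this to give nearby rays very different profiles.

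\begin{proposition}[Operators with prescribed profiles]\label{prop:hard}
Let $K\ge2$ and $0<\theta\le1/2$. Let $A,B:\R\to\R$ be Lipschitz, with $B(s)=0$ for $s\le0$, and suppose that almost everywhere
\begin{equation}\label{AB}
2\le A'\le K,\qquad 2\le A'-B'\le K,\qquad B(s)^2\le\frac K2\theta^2s^2\bigl(A'(s)-2\bigr).
\end{equation}
For a finite set $E\subset\mathbb B^{n-1}_{1/2}$, put $\chi(\zeta)=(1-\mathrm{dist}(\zeta,E)^2/\theta^2)_+$, with $\chi=0$ if $E=\emptyset$. Define
\[
G_E(s,z):=\bigl(KH(s,z)+A(s)-B(s)\chi(z/s),\ Kz\bigr),\qquad g_E(y):=G_E(y)+\tfrac12y,
\]
where $B(s)\chi(z/s)$ is read as $0$ for $s\le0$. Then $g_E$ is $1$-strongly monotone and $6K$-Lipschitz on $\R^n$. With $\mu=1$, its objective \eqref{phi} is
\begin{equation}\label{phiE}
\varphi_E(s,z)=-K(\|z\|-s)_+^2-sA(s)+sB(s)\chi(z/s).
\end{equation}
\end{proposition}
\begin{proof}
Formula \eqref{phiE} follows from $sH(s,z)+\|z\|^2=(\|z\|-s)_+^2$. The map $G_E$ is continuous, and it is locally Lipschitz off the hyperplane $s=0$. It therefore suffices to bound its Jacobian $DG_E$ almost everywhere.

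Let $w=z/s$ if $\|z\|<s$, and $w=z/\|z\|$ otherwise. Then $\nabla H=(\|w\|^2,-2w)$. Fix a direction $d=(a,e)\in\R\times\R^{n-1}$ and set $\xi=e-aw$. Put $m=(B(s)/s)\nabla\chi(z/s)$, and read $m$ and $\chi=\chi(z/s)$ as zero when $s<0$. If $\chi>0$, then $\|z\|<s$, and the derivative of $z/s$ in the direction $d$ is $\xi/s$. If $\chi=0$, then $m=0$ at points of differentiability. In both cases,
\begin{equation}\label{jac}
DG_E\,d=\bigl(K(\|w\|^2a-2\ip we)+(A'-\chi B')a-\ip m\xi,\ Ke\bigr),
\end{equation}
and hence
\[
\ip{DG_E\,d}{d}=K\|\xi\|^2+(A'-\chi B')a^2-a\ip m\xi .
\]
From $\|\nabla\chi\|^2\le4(1-\chi)/\theta^2$ and \eqref{AB} we get $\|m\|^2\le2K(1-\chi)(A'-2)$. Consequently,
\[
|a\ip m\xi|\le\frac K2\|\xi\|^2+(1-\chi)(A'-2)a^2 .
\]
Also, $A'-\chi B'=(1-\chi)A'+\chi(A'-B')\ge(1-\chi)(A'-2)+2$. Using $\|e\|^2\le2\|\xi\|^2+2a^2$, we conclude that
\[
\ip{DG_E\,d}{d}\ge\frac K2\|\xi\|^2+2a^2\ge\frac12\|d\|^2 .
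\]

For the Lipschitz constant, note that $\|\nabla H\|\le\sqrt5$, $|A'-\chi B'|\le K$, $\|m\|\le\sqrt2K$ and $\|\xi\|\le\sqrt2\|d\|$. The first entry of \eqref{jac} is thus at most $(3+\sqrt5)K\|d\|$ in absolute value, so $\|DG_E\|\le5.4K$. Adding $\frac12y$ gives both claims.
\end{proof}

\begin{theorem}[Complexity of evaluating the gap]\label{thm:main}
Let $n\ge2$ and $r>1$.
\begin{enumerate}[label=(\roman*),itemsep=1mm,topsep=1mm,leftmargin=8mm]
\item Algorithm~\ref{alg} returns an $r$-estimate. It uses one evaluation if $r\ge2\gamma-1$, and otherwise at most
\[
\Bigl(\frac{Cr}{r-1}\Bigr)^n\Bigl(\frac\gamma r\Bigr)^{(n-1)/2}.
\]
\item If $r\le\gamma/96$, then
\begin{equation}\label{lower}
Q_n(\gamma,r)\ge\frac13\Bigl(\frac{\gamma}{96r}\Bigr)^{(n-1)/2}
\qquad\text{and}\qquad
Q_n(\gamma,r)\ge\Bigl(\frac{cr}{r-1}\Bigr)^n\Bigl(\frac\gamma r\Bigr)^{(n-1)/2}.
\end{equation}
Both bounds hold already for $\V=\mathbb B^n_2$ and $x=0$.
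\end{enumerate}
\end{theorem}

\begin{remark}[Solving versus checking]
One evaluation suffices for the factor $2\gamma-1$, whereas the factor $\gamma/384$ takes at least $2^{n-1}/3$. In contrast, the number of evaluations needed to produce a point with $f\le\varepsilon$, together with a certificate \eqref{cert} for it, does not depend on $n$ \cite{NS}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Correctness follows by induction from Lemma~\ref{lem:one} and Proposition~\ref{prop:round}. In every round, $1/\eta\le4r/(r-1)$ and $\gamma/r_k>1/2$. Hence \eqref{count} is at most $(Cr/(r-1))^n(\gamma/r)^{(n-1)/2}\,2^{-k/2}$. Summing over $k$ and enlarging $C$ proves the bound.

(ii) Take $\mu=1$, $K=\gamma/6\ge16r$ and $\V=\mathbb B^n_2$. Let $u$ be uniform in $\mathbb B^{n-1}_{1/2}$. We apply Lemma~\ref{lem:hide} to $g_\emptyset$ and $g_{\{u\}}$. These operators differ at $(s,z)$ only if $B(s)\ne0$ and $\|z/s-u\|<\theta$. For a fixed point with $s>0$, the second event has probability at most $(2\theta)^{n-1}$.

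\emph{First family.} Let
\begin{equation}\label{fam1}
A(s)=(2+2r)s-4,\qquad B(s)=2rs_+,\qquad\theta^2=\frac{4r}K=\frac{24r}\gamma\le\frac14 .
\end{equation}
Conditions \eqref{AB} hold. By \eqref{phiE},
\begin{equation}\label{values}
\max_\V\varphi_\emptyset=\max_s\bigl\{4s-(2+2r)s^2\bigr\}=\frac2{1+r},\qquad\varphi_{\{u\}}(1,u)=2 .
\end{equation}
The ratio of the gaps exceeds $r$. Lemma~\ref{lem:hide} with $p=(96r/\gamma)^{(n-1)/2}$ gives the first bound in \eqref{lower}. If $r\ge33/32$, then $r/(r-1)\le33$, and the second bound follows from the first.

\emph{Second family.} Let $r<33/32$ and $\tau=8(r-1)<1/4$. Draw $s_0$ uniformly from $[3/2,7/4]$, independently of $u$, and set
\[
A(s)=\begin{cases}16s-32,&s\le1,\\-16/s,&1\le s\le2,\\4s-16,&s\ge2,\end{cases}
\qquad B(s)=2(\tau-|s-s_0|)_+,\qquad\theta=\frac{2\tau}{\sqrt K}.
\]
Everywhere, $4\le A'\le16\le K$. The support of $B$ lies in $[5/4,2]$, where $A'\le11$, $|B'|\le2$ and $B^2\le4\tau^2=K\theta^2$. So \eqref{AB} holds. The operator $g_\emptyset$ does not depend on $s_0$, and its gap is at most $16$ because $-sA(s)\le16$ for all $s$. On the other hand, $(s_0,s_0u)\in\V$ and
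\[
\varphi_{\{u\}}(s_0,s_0u)=16+2\tau s_0>16+2\tau=16r .
\]
For fixed $s$, the event $B(s)\ne0$ has probability at most $8\tau$. Lemma~\ref{lem:hide} therefore applies with
\[
p=8\tau(2\theta)^{n-1}=2\bigl(32(r-1)\bigr)^n(6/\gamma)^{(n-1)/2},
\]
which gives the second bound in \eqref{lower}.
\end{proof}

The difficulty persists when the algorithm can read a program for $g$.

\begin{corollary}[Explicit operators]\label{cor:np}
There is $c>0$ such that the following problem is NP-hard for each fixed rational $\gamma>1/c$. Given a program that evaluates, to any precision in polynomial time, a $1$-strongly monotone and $\gamma$-Lipschitz operator on $\mathbb B^n_2$, compute a $c\gamma$-estimate of $f(0)$.
\end{corollary}
\begin{proof}
There are a constant $\delta_0>0$ and codes $\mathrm{Enc}:\{0,1\}^k\to\{\pm1\}^d$, with $d=\mathcal O(k)$, that can be encoded, and decoded from any $\delta_0d$ errors, in polynomial time \cite{Spi}. Fix a rational $\theta\in(0,1/2]$ with $4\theta^2\le\delta_0$, and put $c=\theta^2/24$ and $r=c\gamma$. Given a Boolean formula in $k$ variables, use the profiles \eqref{fam1} with $n=d+1$ and
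\[
E=\bigl\{\mathrm{Enc}(\alpha)/(2\sqrt d):\ \alpha\text{ satisfies the formula}\bigr\}.
\]
If $\|\zeta-u\|<\theta$ for some $u\in E$, then the signs of $\zeta$ and $u$ differ in at most $4\theta^2d\le\delta_0d$ coordinates. Such a $u$ is therefore unique, and it is found by decoding the sign vector of $\zeta$. To compute $\chi(\zeta)$, we decode, test the resulting assignment, and measure one distance. Thus $g_E$ can be evaluated in polynomial time. By \eqref{values}, its gap is at least $2$ if the formula is satisfiable, and equals $2/(1+r)$ otherwise. An $r$-estimate distinguishes the two cases.
\end{proof}

\section{Gradient Operators}\label{sec4}

We now suppose that $g$ is the restriction to $\V$ of a gradient, as in traffic assignment with symmetric link interactions. The threshold then drops from order $\gamma$ to $\frac12\ln\gamma$.

We use the accelerated method of Auslender and Teboulle in the form analyzed by Tseng \cite{AT,Tse}. Let $\psi$ be convex with $L$-Lipschitz gradient on $\V$, and let $\bar y$ minimize it over $\V$. Started at $0$, the method evaluates the gradient at $k$ points of $\V$ and returns $\hat y\in\V$ with
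\begin{equation}\label{agd}
\psi(\hat y)-\psi(\bar y)\le2L\|\bar y\|^2/k^2 .
\end{equation}

\begin{theorem}[Threshold for gradient operators]\label{thm:grad}
Consider the instances of Assumption~\ref{ass} in which $g$ is a gradient.
\begin{enumerate}[label=(\roman*),itemsep=1mm,topsep=1mm,leftmargin=8mm]
\item For $r=\frac12\ln\gamma+4$, a deterministic algorithm returns an $r$-estimate with $\mathcal O(\sqrt{\gamma r})$ evaluations.
\item For $1\le r\le\frac12\ln\gamma-3$, every randomized algorithm that returns an $r$-estimate with probability at least $2/3$ needs at least $\frac13e^{(n-1)/8}$ evaluations, even if $\V$ is a ball centered at $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $G=\nabla\psi$ with $\psi(0)=0$. Let $\bar y$ minimize $\psi$ over $\V$, and put $P=-\psi(\bar y)$. Convexity gives $\varphi(y)\le-\psi(y)$, so $f\le P$. Strong convexity gives $\|\bar y\|^2\le4P/\mu$. By \eqref{agd}, after $\lceil\sqrt{48\gamma r}\,\rceil$ evaluations we have a point $\hat y\in\V$ with
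\[
\psi(\hat y)\le-P+\frac P{6r}.
\]
Let $\kappa=\ln(4\sqrt\gamma)$, $J=\lceil4\kappa^2\rceil$ and $t_j=e^{-j\kappa/J}$ for $0\le j\le J$. The algorithm returns
\[
\ell=\max\bigl\{0,\ \varphi(\hat y/2),\ \varphi(t_1\hat y),\dots,\varphi(t_J\hat y)\bigr\}.
\]
Then $\ell\le f$, and the total number of evaluations is $\mathcal O(\sqrt{\gamma r})$. It remains to show that $P\le r\ell$.

Let $q(t)=-\ip{G(t\hat y)}{\hat y}=-\frac{d}{dt}\psi(t\hat y)$. This function is nonincreasing, and $tq(t)=\varphi(t\hat y)$. Strong monotonicity gives
\[
-\frac P{6r}\le\psi(\hat y/2)-\psi(\hat y)=\int_{1/2}^1q\le\frac12q(1/2)-\frac\mu{16}\|\hat y\|^2\le\ell-\frac\mu{16}\|\hat y\|^2 .
\]
Since $Lt_J^2=\mu/16$, it follows that
\[
\int_0^{t_J}q\le t_Jq(t_J)+Lt_J^2\|\hat y\|^2\le2\ell+\frac P{6r}.
\]
On the rest of the interval we use $e^a-1\le a+a^2$ for $0\le a\le1$:
\[
\int_{t_J}^1q\le\sum_{j=1}^J(t_{j-1}-t_j)q(t_j)\le J(e^{\kappa/J}-1)\ell\le\Bigl(\kappa+\frac14\Bigr)\ell .
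\]
The two integrals add up to $-\psi(\hat y)\ge P-P/(6r)$. Hence $(1-\frac1{3r})P\le(\kappa+\frac94)\ell\le(r-\frac13)\ell$, that is, $P\le r\ell$.

(ii) Here $\gamma\ge e^8$. Take $\mu=1/(\gamma-1)$, $L=1+\mu$ and $\V=\mathbb B^n_{2\sqrt\gamma}$. Let $h(\sigma)=-\sigma$ for $\sigma\le1$, and $h(\sigma)=-1-\ln\sigma$ for $\sigma\ge1$. This function is convex, decreasing and differentiable, with $h(\sigma)\ge-\sigma$ and $-\sigma h'(\sigma)\le1$. For $u$ uniform in $\{\pm1/\sqrt{n-1}\}^{n-1}$, define the convex functions
\[
\Psi_0(s,z)=h\bigl(s-\tfrac12\|z\|\bigr),\qquad\Psi_u(s,z)=\max\bigl\{\Psi_0(s,z),\ \ip uz-s\bigr\}.
\]
To each $\Psi\in\{\Psi_0,\Psi_u\}$ we associate the operator $g(y)=y-\mathrm{prox}_\Psi(y)+\mu y$, and we call the results $g_0$ and $g_u$. This operator is the gradient of the Moreau envelope of $\Psi$ plus $\frac\mu2\|y\|^2$, so it satisfies Assumption~\ref{ass}. Recall that $b=\mathrm{prox}_\Psi(y)$ if and only if $v=y-b$ belongs to $\partial\Psi(b)$. In that case,
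\begin{equation}\label{phiprox}
\varphi(y)=-\ip vb-\|v\|^2-\frac\mu2\|y\|^2 .
\end{equation}

\emph{The gap of $g_0$ is at most $1$.} Let $b=(s,z)$, $\sigma=s-\frac12\|z\|$ and $v\in\partial\Psi_0(b)$. Since $\Psi_0(\lambda b)=h(\lambda\sigma)$ for $\lambda>0$, differentiating at $\lambda=1$ gives $-\ip vb=-\sigma h'(\sigma)\le1$. The claim follows from \eqref{phiprox}.

\emph{The gap of $g_u$ exceeds $r$.} Let $t=\sqrt\gamma/2$, $m=1+\ln(t/2)$ and $b=(t+m,tu)$. The linear piece of $\Psi_u$ equals $-m$ at $b$, while $\Psi_0(b)=h(t/2+m)\le h(t/2)=-m$. Hence $v=(-1,u)$ belongs to $\partial\Psi_u(b)$. The point $y=b+v$ satisfies $\|y\|^2\le2(3t/2)^2=9\gamma/8$, so $y\in\V$ and $\frac\mu2\|y\|^2\le0.6$. By \eqref{phiprox},
\[
\varphi(y)\ge m-2.6=\tfrac12\ln\gamma-\ln4-1.6>\tfrac12\ln\gamma-3\ge r .
\]

\emph{The operators rarely differ.} Fix $y$ and let $b=(s,z)=\mathrm{prox}_{\Psi_0}(y)$, which does not depend on $u$. If $\ip uz\le\frac12\|z\|$, then $\Psi_u(b)=\Psi_0(b)$, because $h(\sigma)\ge-\sigma$. As $\Psi_u\ge\Psi_0$ everywhere, $b$ is then also the proximal point for $\Psi_u$, and $g_u(y)=g_0(y)$. Hoeffding's inequality gives $\mathbb P[\ip uz>\frac12\|z\|]\le e^{-(n-1)/8}$. Lemma~\ref{lem:hide} completes the proof.
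\end{proof}

\section{Further Discussion, Limitations, and Future Directions}\label{sec5}

\begin{enumerate}[label=(\roman*),itemsep=1mm,topsep=1mm,leftmargin=8mm]
\item \textbf{Accurate points without short certificates:} Take the single operator $g_\emptyset$ given by \eqref{fam1}, whose gap at $0$ is $2/(1+r)$. Choose fewer than $(\gamma/(96r))^{(n-1)/2}$ points, even with full knowledge of $g_\emptyset$. By the union bound, some $g_{\{u\}}$ agrees with $g_\emptyset$ at all of them. Any upper bound on the gap that follows from these values and Assumption~\ref{ass} is therefore at least $2$. This applies in particular to \eqref{cert}. For comparison, a single evaluation gives the bound $f_\mu=8$.

\item \textbf{Knowing the solution does not help:} For the same operator, the solution of \eqref{VIP} is the interior point $x^*=(8/(5+4r),0)$. It also solves the VIP for $g_{\{u\}}$ unless the two operators differ at $x^*$. Revealing the solution thus lowers the first bound in \eqref{lower} by at most one.

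\item \textbf{Using $f$ as an objective:} A Frank--Wolfe method applied directly to $f$, as contemplated in \cite{RMG}, cannot in general rely on values of $f$ for a line search or a stopping test. Obtaining them within a constant factor can cost exponentially more than solving the VIP. The iteration count in \cite{RMG} is not affected: it involves $f(x_0)$ only inside a logarithm, where Lemma~\ref{lem:one} is enough.

\item \textbf{Monotone operators:} Let $D$ be the diameter of $\V$. It is well known that a Minty gap of at most $\varepsilon\le LD^2$ implies $\max_{y\in\V}\ip{g(x)}{x-y}\le2\sqrt{LD^2\varepsilon}$, and the left-hand side is an upper bound on the Minty gap that costs one evaluation. The square root cannot be avoided cheaply. Indeed, $\max_\V\varphi_E$ is the Minty gap of $G_E$ at $0$. Take \eqref{fam1} with $r=K/64>1$, $L=6K$, $D=4$ and $\varepsilon=128/K$. Then \eqref{values} and the proof of Lemma~\ref{lem:hide} show that $2^{n-1}/3$ evaluations are needed to distinguish a Minty gap of at most $\varepsilon$ from one of at least $\sqrt{LD^2\varepsilon}/56$.

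\item \textbf{Limitations and future directions:}
\begin{itemize}[leftmargin=5mm]
\item The two bounds in Theorem~\ref{thm:main} agree up to a factor $C^n$. They place the onset of exponential cost between $\gamma/96$ and $2\gamma-1$, and we have not determined the sharp constant.
\item Theorem~\ref{thm:grad} locates the threshold for gradient operators, but it does not give the base of the exponential below that threshold.
\item The results are worst-case statements. We do not know the best factor attainable in polynomial time for monotone polynomial operators of fixed degree, such as the quadratic delays in the traffic example of \cite{RMG}.
\end{itemize}
\end{enumerate}

\end{document}
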